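\documentclass[12pt]{iopart}
\usepackage{iopams}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\K}{{\cal K}}
\newcommand{\AF}{{\cal A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\em Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title[Tabula rasa dynamics of the spherical minority game]{Tabula rasa dynamics and memory in the spherical minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a rigorous solution of the spherical batch minority game (MG) of Galla, Coolen and Sherrington for {\em tabula rasa} initial conditions, i.e.\ vanishing initial scores, with the spherical constraint imposed from the first update onwards. The model has been regarded as insensitive to its initial state, but from this start it has a different phase diagram. The phase of zero volatility disappears. Its place is taken by solutions previously discarded as unphysical, with a volatility which diverges as $r^2/2\alpha$ at small information ratio $\alpha$ and fixed radius $r$. This holds however time and system size are sent to infinity. At finite size we identify the limiting fixed point or two-cycle for every realisation in which the dynamics is defined. Where the two phase diagrams differ, a vanishingly small initial bias $\epsilon$, independent of the strategies, limits the life of the volatile state to a time proportional to $\ln(1/\epsilon)$, after which it collapses abruptly. The same state is reached from ordinary biased starts if the radius is raised after a long stay in the frozen phase, and it then lives for a time proportional to that stay. Both constants of proportionality are computed exactly.
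\end{abstract}

\section{Introduction}

The minority game (MG) \cite{CZ} describes $N$ traders who react to one of $p=\alpha N$ pieces of public information, and who learn which of their fixed random strategies tends to put them in the minority. At small $\alpha$ its outcome depends on how it is started. If the agents have no initial preference between their strategies (the {\em tabula rasa} start), the volatility of the market grows like $1/\alpha$, whereas strongly biased agents produce a quiet market \cite{GMS,HC,MC}.

Galla, Coolen and Sherrington \cite{GCS} introduced a spherical MG, in which the score differences are updated linearly and then rescaled to a sphere of radius $r\sqrt N$. Using generating functionals they found an oscillating phase (O), a frozen phase (F) and, at small $\alpha$, an anomalous frozen phase (AF) with zero volatility. Their macroscopic equations are the same for all initial states on the sphere which are independent of the strategies. Since the origin is not on the sphere, they took the model to have no {\em tabula rasa} start. The lack of dependence on initial conditions then led Galla and Sherrington to construct a second spherical model \cite{GS}, on which the later studies \cite{PC,BRG} are based.

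The update rule of \cite{GCS}, however, normalises the scores only {\em after} they have been updated. It can therefore be applied to vanishing scores without any modification. In this paper we ask what the game does in that case.

We find that the phase AF is never reached. The O and F solutions of \cite{GCS} remain valid throughout the region occupied by AF, where they had been excluded because their formal susceptibility is negative. They supply the high-volatility branch which the model was thought to lack. The origin of the effect is that learning cannot take the scores out of a certain $p$-dimensional subspace, a fact known from the conventional game \cite{MC}. We also show that the new branch governs the dynamics for a long time after a weakly biased start, and after a suitable change of $r$ in a game with an ordinary start.

The main difficulty is to prove that one prescribed initial condition leads to the right stationary state, for a map which can have many fixed points and two-cycles. The closest results come from optimisation. Barring a degenerate case, projected gradient descent with small steps, started at the origin, finds the global minimum of a quadratic function on a ball \cite{BV,CD}. The proof in \cite{CD} follows the signs of the iterates in an eigenbasis, and needs the linear part of the update to be positive semidefinite. In the large spherical MG this fails for every $\alpha$. We prove a convergence theorem which holds for any symmetric matrix, hence for any step size, and which includes the regime where the limit is a two-cycle. Nowhere do we assume time-translation invariance.

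\section{Model Definitions}

Agent $i\in\{1,\ldots,N\}$ holds two strategies with entries $R_{i1}^\mu,R_{i2}^\mu$, where $\mu\in\{1,\ldots,p\}$. All entries are independent and uniform on $\{-1,1\}$. We put $\xi_i^\mu=\frac12(R_{i1}^\mu-R_{i2}^\mu)$, $\omega_i^\mu=\frac12(R_{i1}^\mu+R_{i2}^\mu)$, and
\be
X_{\mu i}=\sqrt{2/N}\,\xi_i^\mu,\qquad b_\mu=\sqrt{2/N}\sum_i\omega_i^\mu .
\ee
If the score differences are $q=(q_1,\ldots,q_N)$, the rescaled total bid is $A^\mu=(b+Xq)_\mu/\sqrt2$. With $J=X^TX$ and $h=X^Tb$ the game of \cite{GCS} reads
\be
[1+\lambda(t+1)]\,q(t+1)=q(t)-h-Jq(t),
\label{eq:game}
\ee
where $1+\lambda(t+1)>0$ is fixed by $|q(t+1)|^2=Nr^2$. We allow any initial state with $|q(0)|^2\le Nr^2$, and call $q(0)=0$ {\em tabula rasa}. The observables are $\lambda(t)$, the correlation $C_{tt'}=N^{-1}q(t)\cdot q(t')$, and the volatility $\sigma_t^2=\bra A_t^2\ket-\bra A_t\ket^2$, where brackets denote the uniform average over $\mu$.

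It is convenient to work on the unit sphere. We define
\be
x_t=\frac{q(t)}{r\sqrt N},\qquad g=-\frac{h}{r\sqrt N},\qquad M=1-J,\qquad a_t=1+\lambda(t),
\ee
so that
\be
a_{t+1}x_{t+1}=Mx_t+g,\qquad a_{t+1}=|Mx_t+g|.
\label{eq:map}
\ee
In terms of the symmetric function
\be
\Phi(x,y)=x\cdot My+g\cdot(x+y)
\ee
one has, for $t\ge1$,
\be
\bra A_t^2\ket=\frac{|b|^2}{2p}+\frac{r^2N}{2p}\,[1-\Phi(x_t,x_t)].
\label{eq:A2}
\ee

Let $V$ be the range of $X^T$, and $P$ the orthogonal projection onto $V^\perp=\ker J$. Since $PM=P$ and $Pg=0$, the size of the component of $x_t$ outside $V$ is
\be
\kappa_t\equiv|Px_t|=\kappa_0/\Gamma_t,\qquad \Gamma_t=a_1a_2\cdots a_t,\qquad\Gamma_0=1.
\label{eq:kappa}
\ee
In particular the {\em tabula rasa} orbit stays in $V$.

The thermodynamic limit is $N\to\infty$ with $p/N\to\alpha\in(0,\infty)$ and $r>0$ fixed. We observe the game at times $t_N$, which may depend on $J$, $h$ and the initial state. We say that it is {\em in the state} $(\lambda,c_0,\sigma^2)$ at these times if, for each fixed $\ell\ge0$,
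\be
\fl\qquad \lambda(t_N+1)\to\lambda,\qquad C_{t_N+\ell,t_N}\to c_0+(-1)^\ell(r^2-c_0),\qquad\sigma^2_{t_N}\to\sigma^2 .
\ee
All limits of random quantities as $N\to\infty$ are in probability. The AF state of \cite{GCS} is $(0,r^2,0)$.

The mean bid does not contribute to these limits. Reversing all strategy entries for one value of $\mu$ preserves their distribution and leaves $J$ and $h$ unchanged, but reverses $A^\mu$. Averaging over all such reversals replaces $\bra A_{t_N}\ket^2$ by $\bra A_{t_N}^2\ket/p$. We may therefore compute the volatility from (\ref{eq:A2}).

\section{Microscopic Dynamics}

\subsection{General Identities}

In this subsection $M$ may be any bounded symmetric operator on a real Hilbert space, and $|x_0|\le1$. We introduce
\be
F_t=a_{t+1}+g\cdot x_t=\max_{|y|\le1}\Phi(y,x_t)=\Phi(x_{t+1},x_t).
\label{eq:F}
\ee
Since $F_{t+1}\ge\Phi(x_t,x_{t+1})$, we have
\be
F_{t+1}\ge F_t,\qquad a_{t+1}\ge F_t-|g|.
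\label{eq:mono}
\ee
Thus the iteration can be continued forever as soon as some $F_t$ exceeds $|g|$. Lyapunov functions of two consecutive states are standard for parallel dynamics \cite{GO,MW}; see \cite{Regis} for their use in gradient descent. What has to be determined is the level which $F_t$ reaches.

Suppose that $z$ is real and that $u_z$ solves $(z-M)u_z=g$. We write
\be
\psi(z)=z+g\cdot u_z .
\ee
For unit vectors $x,y$, with $\bar x=\frac12(x+y)$ and $d=\frac12(x-y)$, completing the square gives
\be
\psi(z)-\Phi(x,y)=(\bar x-u_z)\cdot(z-M)(\bar x-u_z)+d\cdot(z+M)d .
\label{eq:square}
\ee
Next let $k_t=\Gamma_t(1-u_z\cdot x_t)$. By (\ref{eq:map}), $k_{t+1}=\Gamma_t[a_{t+1}-u_z\cdot(Mx_t+g)]$. Inserting $a_{t+1}=F_t-g\cdot x_t$ and $Mu_z=zu_z-g$ we obtain
\be
k_{t+1}=zk_t-[\psi(z)-F_t]\,\Gamma_t .
\label{eq:k}
\ee
This relation turns a deficit in $F_t$ into a bound on the growth of $\Gamma_t$.

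\begin{lemma}\label{lem:growth}
Suppose that the orbit exists for all $t$, that $z>0$ and $|u_z|\le1$, and that $\sup_tF_t<\psi(z)$. Then $\Gamma_t={\cal O}(\theta^t)$ for some $\theta\in(0,z)$.
\end{lemma}

\begin{pf}
Let $\delta=\psi(z)-\sup_tF_t$. We have $0\le k_t\le2\Gamma_t$, and $0\le k_{t+1}\le zk_t-\delta\Gamma_t$. Hence $0<\delta\Gamma_t\le zk_t$ and $k_{t+1}\le(z-\delta/2)k_t$.
\end{pf}

In the situation of the lemma the series $\hat\Gamma(y)=\sum_{t\ge0}\Gamma_ty^{-t}$ and $\hat x(y)=\sum_{t\ge0}\Gamma_ty^{-t}x_t$ converge for $|y|>\theta$. Summing the relation $\Gamma_{t+1}x_{t+1}=\Gamma_t(Mx_t+g)$ gives
\be
(y-M)\,\hat x(y)=\hat\Gamma(y)\,g+y\,x_0 .
\label{eq:gen}
\ee

\subsection{The Tabula Rasa Orbit at Finite Size}

Now let $M$ be a real symmetric matrix and $x_0=0$. The first two steps exist precisely when
\be
g\ne0,\qquad Mg\ne-|g|\,g .
\label{eq:nondeg}
\ee
The orbit lies in $\K={\rm span}\{g,Mg,M^2g,\ldots\}$, and in this subsection all matrices are restricted to $\K$. For $z$ above the largest eigenvalue of $M$, the length of $u_z=(z-M)^{-1}g$ decreases strictly from $\infty$ to $0$. Let $z_F$ be the point where it equals one. Let $\beta$ be the largest eigenvalue of
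\be
B=M^2-gg^T,
\ee
and put $z_O=\sqrt{\max\{\beta,0\}}$.

\begin{theorem}\label{th:finite}
Assume (\ref{eq:nondeg}), and let $z=\max\{z_F,z_O\}$ and $u=u_z$. The orbit of $x_0=0$ exists for all $t$, and $F_t$ converges to $\psi(z)$, which is the global maximum of $\Phi$ over pairs of unit vectors in $\K$. Moreover:
\begin{enumerate}
\item If $z_F\ge z_O$, then $x_t\to u$.
\item If $z_F<z_O$, then $\beta$ is simple and has a unit eigenvector $\phi$ with $\phi\cdot g>0$. With $u_\perp=u-(u\cdot\phi)\phi$, the orbit approaches a two-cycle:
\be
x_t-\Big[u_\perp-(-1)^t\sqrt{1-|u_\perp|^2}\;\phi\Big]\to0 .
\ee
\end{enumerate}
\end{theorem}

\begin{pf}
We have $F_0=|g|$ and $F_1=|g|+a_2$. By (\ref{eq:mono}) the orbit exists, with $a_t\ge a_2>0$ for $t\ge2$.

We check next that $z>0$. Otherwise $z_F\le0$, so that $M$ is negative definite, and $M^2\le gg^T$. Then $\dim\K=1$, and $Mg=mg$ with $|m|\le|g|$ and $z_F=m+|g|\le0$. This gives $m=-|g|$, which is excluded. Below we write $\psi=\psi(z)$, which is positive.

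{\em Upper bound.} For $y=u+v\in\K$ one has $\psi-g\cdot y=z-g\cdot v$ and $My+g=zu+Mv$. Expanding the squares gives
\be
(\psi-g\cdot y)^2-|My+g|^2=z^2(1-|y|^2)+v\cdot(z^2-B)v .
\label{eq:cone}
\ee
(This is a certificate of the kind used for linear maps preserving the Lorentz cone \cite{LS}.) The right-hand side is positive for $|y|<1$. So $\psi-g\cdot y$ has no zero in the open unit ball, and is positive there. It follows that $|My+g|+g\cdot y\le\psi$ for $|y|\le1$. Hence $\Phi\le\psi$ on the unit ball of $\K$, and $F_t\le\psi$.

{\em The top mode of $B$.} Suppose $z^2=\beta$, and let $\phi$ be a unit eigenvector for $\beta$. Since $(z^2-B)u=(M+\psi)g$, we have
\be
\phi\cdot(M+\psi)g=0 .
\label{eq:orth}
\ee
If $\phi\cdot g$ vanished, we would have $\phi\cdot Mg=0$ and $M^2\phi=\beta\phi$, and $\phi$ would be orthogonal to $\K$. So $\phi\cdot g\neq0$ for every such $\phi$. Therefore $\beta$ is simple, and we choose $\phi\cdot g>0$. Two steps of (\ref{eq:map}) give $a_{t+1}a_{t+2}x_{t+2}=Bx_t+(M+F_t)g$. By (\ref{eq:orth}) the numbers $f_t=\Gamma_t\,\phi\cdot x_t$ therefore obey
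\be
f_{t+2}=z^2f_t-(\psi-F_t)\,\Gamma_t\,\phi\cdot g .
\ee
The last term never changes sign. Since $f_0=0$ and $F_0<\psi$, there is a $c>0$ such that
\be
f_{2n}\le-c\,z^{2n}\qquad(n\ge1).
\label{eq:seed}
\ee

{\em The bound is reached.} Suppose $\sup_tF_t<\psi$, so that Lemma \ref{lem:growth} applies. In case (i), equation (\ref{eq:gen}) shows that $u=\hat x(z)/\hat\Gamma(z)$. This is a convex combination of the $x_t$ with positive weight on $x_0=0$, contradicting $|u|=1$. In case (ii), equation (\ref{eq:seed}) gives $\Gamma_{2n}\ge cz^{2n}$, contradicting the lemma. Hence $F_t\to\psi$.

{\em Limit points.} Every limit point $y$ of the orbit is a unit vector for which the left-hand side of (\ref{eq:cone}) vanishes. If $z^2>\beta$ this forces $y=u$. If $z^2=\beta$ it forces $y=u+\eta\phi$ for some real $\eta$. In that case $(M^2-z^2)\phi=(\phi\cdot g)(z-M)u$, and cancelling $M-z$ gives $M\phi=-z\phi-(\phi\cdot g)u$. Thus
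\be
My+g=au-z\eta\,\phi,\qquad a=z-\eta\,\phi\cdot g=|My+g|\ge a_2 .
\ee
The image of $y$ is the unit vector $u-(z\eta/a)\phi$, so the map reverses the sign of $\eta$.

If $|u|=1$, then $\eta\ne0$ would give three collinear points on the sphere. Hence $y=u$, which completes (i). If $|u|<1$, the line $u+\eta\phi$ meets the sphere in the two points $u_\perp\pm\sqrt{1-|u_\perp|^2}\,\phi$, one on each side of $u$. By (\ref{eq:seed}) the even iterates converge to the point with the minus sign. The odd iterates then converge to the other one.
\end{pf}

\section{Analysis of Stationary States}

We turn to the thermodynamic limit, and state the outcome before deriving it. Define
\be
\fl\qquad w_F=\sqrt{1+r^{-2}},\qquad w_O=1+\sqrt\alpha+\sqrt{\alpha+2\sqrt\alpha},\qquad w=\max\{w_F,w_O\},
\ee
and
\be
\zeta=\zeta(\alpha,r)=-\alpha+\sqrt\alpha\,(w+1/w).
\ee
By the {\em tabula rasa state} we mean the state
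\be
\fl\qquad \lambda=\zeta-1,\qquad c_0=\frac1{w^2-1},\qquad
\sigma^2=\frac12+\frac{r^2(1+\sqrt\alpha)^2}{2\alpha}-\frac1{\sqrt\alpha\,(w-1)} .
\label{eq:TR}
\ee

\begin{theorem}\label{th:TR}
Let $\alpha,r>0$ and $q(0)=0$. With probability tending to one the game is defined for all times. It is in the state (\ref{eq:TR}) at any times $t_N\to\infty$.
\end{theorem}

There is no condition on how slowly or quickly $t_N$ grows, so both orders of the limits $N\to\infty$ and $t\to\infty$ are covered. We carry out the proof for a larger class of initial states, which will be needed in section 5.

\subsection{Spectral Properties of the Disorder}

The entries of $\sqrt NX$ are independent, identically distributed and bounded, with mean zero and variance one. We use two standard facts about such matrices \cite{BS}. By the Marchenko--Pastur theorem, the eigenvalue distribution of $XX^T$ converges to a law $\rho$ with $x\,\rmd\rho(x)=(2\pi\alpha)^{-1}[4\alpha-(x-1-\alpha)^2]_+^{1/2}\rmd x$. By the Bai--Yin theorem, the largest and smallest of the $\min\{p,N\}$ singular values of $X$ converge to $1+\sqrt\alpha$ and $|1-\sqrt\alpha|$. Hence
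\be
{\rm spec}(M|_V)\subset[m_--o(1),\,m_++o(1)],\qquad m_\pm=-\alpha\pm2\sqrt\alpha .
\label{eq:edges}
\ee

Given $X$, the variable $\omega_i^\mu$ vanishes where $\xi_i^\mu\ne0$, and is an independent random sign elsewhere. The $b_\mu$ are thus conditionally independent and centred. Their fourth moments are bounded, and their variances tend to one uniformly in $\mu$. By Chebyshev's inequality, $p^{-1}(b\cdot Yb-{\rm tr}\,Y)\to0$ for any matrix $Y$ of bounded norm which depends only on $X$. Taking $Y=1$ and $Y=XX^T(1-XX^T)^n$ we find
\be
\fl\qquad \frac{|b|^2}p\to1,\qquad g\cdot M^ng\to\int m^n\,\rmd\nu(m),\qquad
\rmd\nu=\frac{\sqrt{(m_+-m)(m-m_-)}}{2\pi r^2}\,\rmd m .
\label{eq:nu}
\ee
Here $\nu$ is a semicircle on $[m_-,m_+]$ of total mass $\alpha/r^2$.

For $z>m_+$ and large $N$ we let $u_z$ be the solution of $(z-M)u_z=g$ in $V$. Write $z=-\alpha+\sqrt\alpha(s+1/s)$ with $s>1$. The Stieltjes transform of $\nu$ at $z$ is $\sqrt\alpha/(r^2s)$, and so
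\be
\fl\qquad \psi(z)\to\Psi(z)=-\alpha+\sqrt\alpha\,(s+w_F^2/s),\qquad |u_z|^2\to\frac1{r^2(s^2-1)} .
\label{eq:Psi}
\ee
The value $s=w_F$ makes the limiting length of $u_z$ equal to one, and $s=w_O$ gives $z=-m_-$. Consequently $\zeta\ge-m_->m_+$ and $\lim|u_\zeta|\le1$.

We call a sequence of initial states {\em regular} if $|x_0|\le1$ and, for some fixed $z_0\in(\zeta,\infty]$,
\be
(x_0-u_{z_0})\cdot M^ng\to0\qquad\mbox{for all }n\ge0,
\label{eq:regular}
\ee
where $u_\infty=0$. The {\em tabula rasa} start is regular.

Any subsequence of system sizes has a further subsequence along which countably many given limits in probability hold almost surely. We may therefore argue below as if the instances formed a deterministic sequence obeying (\ref{eq:edges}), (\ref{eq:nu}) and (\ref{eq:regular}).

\subsection{Selection of the Stationary State}

\begin{lemma}\label{lem:select}
For regular initial states and large $N$ the orbit exists for all $t$, and $a_t$ is bounded above and away from zero, uniformly in $t$ and $N$. If $t_N\to\infty$, then $\liminf F_{t_N}\ge\Psi(\zeta)$.
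\end{lemma}

\begin{pf}
It is enough to prove this along subsequences on which the spectral measure of $x_0-u_{z_0}$ with respect to $M$ converges, say to $\nu'$. Consider the iteration (\ref{eq:map}) in $L^2(\nu)\oplus L^2(\nu')$, where $M$ is multiplication by $m$ and
\be
g=(1,0),\qquad x_0=(\varphi,1),\qquad\varphi(m)=1/(z_0-m),
\ee
with $\varphi=0$ if $z_0=\infty$. This limiting orbit exists for all $t$, because the first component of $Mx_t+g$ is a rational function of $m$ which equals one at $m=0$, and so is non-zero in $L^2(\nu)$.

For fixed $t$, the numbers $a_t$ and $F_t$ are continuous functions of finitely many products $y\cdot M^ny'$ with $y,y'\in\{g,x_0\}$. By (\ref{eq:edges}), $u_{z_0}$ can be approximated by polynomials in $M$ applied to $g$, uniformly for large $N$. So (\ref{eq:nu}) and (\ref{eq:regular}) imply that these products converge to those of the limiting system. The same is then true of $a_t$ and $F_t$.

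We claim that $\sup_tF_t\ge\Psi(\zeta)$ in the limiting system. If not, Lemma \ref{lem:growth} gives $\Gamma_t={\cal O}(\theta^t)$ with $0<\theta<\zeta$. By (\ref{eq:gen}), for real $|y|>\theta$ the first component of $\hat x(y)$ is
\be
m\mapsto\frac{\hat\Gamma(y)+y\varphi(m)}{y-m}.
\label{eq:first}
\ee

If $w=w_F$, choose $y$ with $\max\{\theta,m_+\}<y<\zeta$. From $\varphi\ge0$ and $|\hat x(y)|\le\hat\Gamma(y)$ we get $|u_y|\le1$. This is impossible, since $|u_y|>|u_\zeta|=1$.

If $w=w_O$, then $\zeta=-m_-$, and the interval $m_-<y<\min\{-\theta,m_+\}$ is not empty. The density of $\nu$ is positive there, so (\ref{eq:first}) is square integrable only if $\hat\Gamma(y)=-y\varphi(y)$. Both sides are meromorphic in the complex domain $|y|>\theta$, so they agree throughout that domain. For $z_0=\infty$ this contradicts $\Gamma_0=1$. For finite $z_0$ it gives $\hat\Gamma$ a pole at $z_0>\theta$, where $\hat\Gamma$ is analytic. This proves the claim.

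Finally, the inequalities $1/(r^2w)-1/r\ge-w/4$ and $w\ge w_O>2\sqrt\alpha$ give
\be
\Psi(\zeta)-\sqrt\alpha/r\ge\sqrt\alpha\,(3w/4-\sqrt\alpha)>0 .
\ee
Since $|g|\to\sqrt\alpha/r$, there is a fixed time at which $F_t-|g|$ exceeds a positive constant for all large $N$. The assertions now follow from convergence at fixed times, from (\ref{eq:mono}), and from $a_t\le\|M\|+|g|$.
\end{pf}

\subsection{Order Parameters and Volatility}

The value of $F_t$ determines the macroscopic state as long as $\kappa_t$ is small. Let $u=u_\zeta$ and
\be
e_t=\sqrt{[\Psi(\zeta)-F_t]_+}+\kappa_t+\kappa_{t+1},
\ee
where the last two terms are omitted if $\zeta>1$. We write $\simeq$ for equality up to an error of at most $Le_t+o(1)$. Here $L$ depends only on $\alpha$ and $r$, and $o(1)$ is uniform in $t\ge1$.

\begin{lemma}\label{lem:state}
For $t\ge1$ one has $x_t+x_{t+1}\simeq2u$, $\;u\cdot x_t\simeq|u|^2$, $\;a_{t+1}\simeq\zeta$, and
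\be
\Phi(x_t,x_t)\simeq\Psi(\zeta)-2\zeta(1-|u|^2).
\ee
\end{lemma}

\begin{pf}
Use (\ref{eq:square}) with $z=\zeta$ and $(x,y)=(x_t,x_{t+1})$. By (\ref{eq:edges}), $\zeta-M\ge\frac12(\zeta-m_+)$ on $V$ for large $N$. On $V^\perp$ it equals $\zeta-1$, and $|P(\bar x-u)|\le\frac12(\kappa_t+\kappa_{t+1})$. Also $\zeta+M+\delta_N\ge0$ for some $\delta_N\to0$. Hence
\be
|\bar x-u|^2+d\cdot(\zeta+M+\delta_N)d\le{\rm const}\cdot e_t^2+o(1).
\ee
This gives $\bar x\simeq u$ and $Md\simeq-\zeta d$. Since $\bar x\cdot d=0$ and $|\bar x|^2+|d|^2=1$, we also get $u\cdot d\simeq0$ and $|d|^2\simeq1-|u|^2$. Now $x_t\simeq u+d$ and $x_{t+1}\simeq u-d$. Therefore $u\cdot x_t\simeq|u|^2$ and $Mx_t+g\simeq\zeta(u-d)\simeq\zeta x_{t+1}$, so that $a_{t+1}\simeq\zeta$. Finally
\be
\Phi(x_t,x_t)\simeq\zeta|u|^2+g\cdot u+2\zeta\,u\cdot d+d\cdot Md ,
\ee
which reduces to the stated expression.
\end{pf}

Suppose now that $e_{t_N+\ell}\to0$ for every fixed $\ell\ge0$. Lemma \ref{lem:state} gives $\lambda=\zeta-1$, and $x_{t+\ell}-u=(-1)^\ell(x_t-u)+o(1)$ at $t=t_N$. The correlation therefore has the required form, with $c_0=r^2\lim|u|^2=1/(w^2-1)$. From (\ref{eq:A2}) and (\ref{eq:Psi}) we obtain
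\be
\sigma^2=\frac12+\frac1{2\alpha}\left[r^2(1+\zeta)-\frac{\sqrt\alpha}w-\frac{2\zeta}{w^2-1}\right].
\ee
For $w=w_O$ we insert $1+\zeta=(1+\sqrt\alpha)^2$ and $2\zeta=\sqrt\alpha(w+1)^2/w$, and arrive at (\ref{eq:TR}). For $w=w_F$ we insert $r^2=1/(w^2-1)$, and both this expression and that in (\ref{eq:TR}) become $\frac12r^2(w-1/\sqrt\alpha)^2$. Thus the game is in the {\em tabula rasa} state at the times $t_N$.

For $q(0)=0$ we have $\kappa_t=0$ at all times, and Lemma \ref{lem:select} gives $e_{t_N+\ell}\to0$ whenever $t_N\to\infty$. This completes the proof of Theorem \ref{th:TR}.

\section{The Phase Diagram and Memory Effects}

\subsection{The Tabula Rasa Phase Diagram}

The condition $w_O=w_F$ defines a single transition line,
\be
\alpha_{c,2}(r)=\left[\frac{w_F+1/w_F}2-1\right]^2 .
\ee
This is the O$\to$F line of \cite{GCS}, but it is now a phase boundary for every $r$. For $\alpha\le\alpha_{c,2}(r)$ the game freezes, with $c_0=r^2$ and
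\be
\sigma^2=\frac12\left[\sqrt{1+r^2}-\frac r{\sqrt\alpha}\right]^2 .
\label{eq:volF}
\ee
For $\alpha>\alpha_{c,2}(r)$ it oscillates, with $c_0<r^2$ and
\be
\sigma^2=\frac12+\frac{r^2(1+\sqrt\alpha)^2+\sqrt\alpha-\sqrt{\alpha+2\sqrt\alpha}}{2\alpha}.
\label{eq:volO}
\ee
The volatility is continuous in $\alpha$ and $r$, and behaves as $r^2/2\alpha$ when $\alpha\to0$ at fixed $r$.

To compare with \cite{GCS} we use the factorisation
\be
\zeta-1=(\sqrt\alpha\,w-1)(1-\sqrt\alpha/w),
\label{eq:factor}
\ee
whose second factor is positive. It shows that $\zeta<1$ exactly in the region
\be
\AF=\Big\{(\alpha,r):\ \alpha<\min\{3-2\sqrt2,\ r^2/(1+r^2)\}\Big\},
\ee
which is the AF region of \cite{GCS}. Outside $\AF$ our formulae agree with the O and F solutions found there. Inside $\AF$ they continue those solutions to negative $\lambda$. The susceptibility given in \cite{GCS} can be written in both phases as $\chi=1/(\sqrt\alpha\,w-1)$, and is negative precisely in $\AF$. So it is the discarded solutions which the {\em tabula rasa} game selects. For example, at $r=1$ and $\alpha=0.1$ we find $\sigma^2\approx6.46$, while random trading gives $1$ and the AF state gives $0$.

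A high volatility at small $\alpha$ cannot be avoided by changing the details of learning. Take $s=w_F$ in (\ref{eq:Psi}), and let $x=y$ be a unit vector of $V$ in (\ref{eq:square}). Then $\Phi(x,x)\le2\sqrt\alpha\,w_F-\alpha+o(1)$. By (\ref{eq:A2}), the value (\ref{eq:volF}) is therefore an asymptotic lower bound for $\bra A^2\ket$ on the whole intersection of the sphere with $V$. Any MG score update adds to $q$ a combination of the vectors $(\xi_1^\mu,\ldots,\xi_N^\mu)$, whatever the bids and the sequence of information. The bound on this uniform average over $\mu$ thus also applies to on-line versions of the model started from {\em tabula rasa}.

\subsection{Weak Bias and Changes of the Radius}

In $\AF$ the normalisation inflates the scores at each step, since $\zeta<1$. By (\ref{eq:kappa}) any component outside $V$ then grows. We consider two ways of making this component small but non-zero, with $(\alpha,r)\in\AF$ in both cases.

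\begin{itemize}
\item[(a)] {\em Weak bias.} The state $q(0)$ is independent of the strategies, and $|q(0)|=\epsilon_Nr\sqrt N$ with $0<\epsilon_N\to0$. We put
\be
T_N=\frac{\ln(1/\epsilon_N)}{\ln(1/\zeta)} .
\label{eq:Ta}
\ee
\item[(b)] {\em Change of radius.} The game is first run with a fixed radius $r_0<\sqrt{\alpha/(1-\alpha)}$, from any state on that sphere which is independent of the strategies. After $t_w=t_w(N)\to\infty$ steps the clock is reset to zero, and all further updates use the radius $r$. With $\zeta_0=\zeta(\alpha,r_0)$ we put
\be
T_N=t_w\,\frac{\ln\zeta_0}{\ln(1/\zeta)} .
\label{eq:Tb}
\ee
\end{itemize}

\begin{theorem}\label{th:memory}
Let $(\alpha,r)\in\AF$. In both cases (a) and (b) there are random times $\tau_N$, with $\tau_N/T_N\to1$, such that
\begin{enumerate}
\item if $t_N\to\infty$ and $\tau_N-t_N\to\infty$, the game is in the tabula rasa state (\ref{eq:TR}) at the times $t_N$;
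\item if $t_N-\tau_N\to\infty$, it is in the AF state $(0,r^2,0)$ at the times $t_N$.
\end{enumerate}
\end{theorem}

\begin{pf}
{\em The initial states.} We first show that in both cases $x_0$ is regular and
\be
\kappa_0>0,\qquad\ln\kappa_0=[1+o(1)]\,T_N\ln\zeta .
\label{eq:kappa0}
\ee
If $y\ne0$ is independent of the strategies, then $|Xy|^2/|y|^2\to\alpha$, since the rows of $X$ contribute independent terms of mean $1/N$ and variance ${\cal O}(N^{-2})$. The bound on the smallest singular value gives
\be
\frac{|(1-P)y|^2}{|y|^2}\le\frac\alpha{(1-\sqrt\alpha)^2}+o(1).
\ee
The constant on the right is below $\frac12$, because $\sqrt\alpha<\sqrt2-1$. Hence $\frac12|y|\le|Py|\le|y|$ for large $N$. This settles case (a), where $x_0\to0$ is regular with $z_0=\infty$.

In case (b), the assumption on $r_0$ and (\ref{eq:factor}) give $\zeta_0>1$. Since $-m_-<1$ in $\AF$, the first stage has $w=w_F$. Its normalised initial state $y$ is regular with $z_0=\infty$: given $X$ and $y$, the product $y\cdot M^ng$ is linear in $b$, with mean zero and variance ${\cal O}(1/N)$. We can thus apply Lemmas \ref{lem:select} and \ref{lem:state} to the first stage, where $e_t$ does not involve $\kappa_t$.

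They show that the normalising factors are bounded above and away from zero, and tend to $\zeta_0$ uniformly for $t\ge\sqrt{t_w}$. Their product over the first stage is therefore $\zeta_0^{\,t_w(1+o(1))}$, and (\ref{eq:kappa}) gives (\ref{eq:kappa0}). Since $|u|\to1$, they also show that the first stage ends at $q=-(\zeta_0-M)^{-1}h+o(\sqrt N)$. In the units of the second stage this reads $x_0=u_{\zeta_0}+o(1)$, with $|x_0|=r_0/r<1$. So $x_0$ is regular, with $z_0=\zeta_0>\zeta$.

{\em Before the collapse.} Fix $\kappa_*\in(0,1)$ with $2L\kappa_*\le(1-\zeta)/4$, where $L$ is the constant of Lemma \ref{lem:state}. Let $\tau=\tau_N$ be the first time with $\kappa_t>\kappa_*$. Since $\kappa_0\to0$ and the $a_t$ are bounded away from zero, $\tau\to\infty$. By Lemmas \ref{lem:select} and \ref{lem:state} there is a fixed $T$ such that, for large $N$,
\be
\kappa_t/\kappa_{t+1}=a_{t+1}\le\gamma\equiv(1+\zeta)/2<1\qquad(T\le t\le\tau-2).
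\ee
Thus $\tau$ is finite, and $\kappa_t\le\kappa_*\gamma^{\tau-1-t}$ for $T\le t<\tau$. Under the conditions of (i) we get $e_{t_N+\ell}\to0$ for each fixed $\ell$, and (i) follows from section 4.3.

In particular $a_t\to\zeta$ uniformly for $\sqrt\tau\le t\le\tau-\sqrt\tau$. The remaining $\ln a_t$ are bounded, so $\ln\Gamma_\tau=\tau[\ln\zeta+o(1)]$. On the other hand $\Gamma_\tau=\kappa_0/\kappa_\tau$ with $\kappa_*<\kappa_\tau\le1$. Comparison with (\ref{eq:kappa0}) gives $\tau/T_N\to1$.

{\em After the collapse.} We now take $z=1$. Since $1>\zeta$, we have $|u_1|<1$ for large $N$. For $t\ge1$ equation (\ref{eq:square}) reads
\be
\psi(1)-F_t=|X(\bar x-u_1)|^2+d\cdot(1+M)d ,
\label{eq:z1}
\ee
and $1+M$ is uniformly positive definite because $m_->-1$. Summing (\ref{eq:k}) gives
\be
\sum_{j=\tau}^t[\psi(1)-F_j]\,\Gamma_j=k_\tau-k_{t+1}\le2\Gamma_\tau .
\ee
Here $\Gamma_j=\Gamma_\tau\kappa_\tau/\kappa_j\ge\kappa_*\Gamma_\tau$, and the factors $\psi(1)-F_j$ are non-negative and non-increasing. Hence
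\be
\psi(1)-F_t\le\frac2{\kappa_*(t-\tau+1)} .
\ee
If $t-\tau\to\infty$, then (\ref{eq:z1}) gives $d\to0$ and $X(x_t-u_1)\to0$. The first limit shows that $c_0=r^2$. The second shows that $\lambda=0$, because $Mx_t+g=x_t-J(x_t-u_1)$. Finally $X^T$ is injective, so $Ju_1=g$ implies $b+r\sqrt NXu_1=0$. Therefore $\bra A_t^2\ket=(r^2N/2p)\,|X(x_t-u_1)|^2\to0$.
\end{pf}

The collapse thus takes a number of steps which does not grow with the lifetime of the volatile state. As an illustration take again $r=1$ and $\alpha=0.1$, so that $\zeta\approx0.732$. If a single agent starts with $q_i(0)=1$ and all others with zero, the volatility settles near $6.46$, and drops to zero at a time asymptotic to $\ln N/[2\ln(1/\zeta)]\approx1.61\ln N$. If instead the market is held at $r_0=0.2$ for $t_w$ steps, raising the radius to $1$ produces the same volatility for about $1.46\,t_w$ steps. The macroscopic observables at the moment of the change do not depend on $t_w$ in the limit, yet the subsequent dynamics reveals how long the market has waited.

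\section{Conclusions}

We have solved the spherical batch MG for {\em tabula rasa} initial conditions. At finite $N$ the orbit, whenever it is defined, converges to an explicit fixed point or two-cycle, which maximises the Lyapunov function globally on the subspace accessible to it. In the thermodynamic limit there are two phases, separated by one continuous transition.

Four differences between the spherical and the conventional game were listed in \cite{GCS}. Three of them result from the restriction to initial states on the sphere. Once {\em tabula rasa} starts are admitted, the macroscopic state depends on the initial condition, there are both high- and low-volatility solutions at small $\alpha$, and the {\em tabula rasa} volatility has no jump. The fourth difference remains, since persistent oscillations still occur on the large-$\alpha$ side of the transition.

The high-volatility state of the spherical game is also more fragile than its conventional counterpart. It is permanent when the scores lie in $V$, but under a weak bias or after a change of radius it has the finite lifetimes (\ref{eq:Ta}) and (\ref{eq:Tb}). The second of these balances accumulated contraction against later expansion, as in the delayed loss of stability of slowly driven systems \cite{Nei}.

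We have determined the lifetimes only to leading order, and for on-line versions of the model we have only a lower bound on the mean square bid. It would be interesting to find the profile of the collapse, and the exact on-line volatility from a {\em tabula rasa} start.

\end{document}
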